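\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\newcommand{\eqd}{\stackrel{d}{=}}

\begin{document}
\title{Critical censoring rates of characterization based exponentiality tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponentiality tests based on equidistribution-type characterizations have been adapted to randomly censored data. In the Koziol--Green model their limit theory covers censoring rates below $1/2$. We determine how far this bound can be moved. To every characterization that equates the laws of two non-negative, continuous, homogeneous, piecewise linear statistics we attach a critical rate $p^*$, given by finitely many linear programs. Suppose that the censoring is exponential and affects a proportion $p$ of the data. If $p<p^*$, a modified Laplace transform process has a Gaussian limit at the rate $\sqrt n$. If $p>p^*$, no estimator of the contrast between the two statistics is $\sqrt n$-consistent uniformly near the exponential law. This remains true when the Laplace kernel is replaced by any bounded function that has a limit at zero and is not a.e.\ constant. The critical rate is $3/4$ for the Puri--Rubin characterization and $1$ for the Desu characterization, and every value in $(1/2,1]$ occurs. For the Rossberg characterizations, which include that of Puri and Rubin, we show that the breakdown above $p^*$ takes place under the null hypothesis itself, and we give tests of the composite hypothesis that have the correct asymptotic level below $p^*$.
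\end{abstract}

\section{Introduction}

Many tests of exponentiality rest on a characterization of the form $\psi_1\eqd\psi_2$, where $\psi_1$ and $\psi_2$ are functions of a few independent lifetimes (see the survey \cite{Nikitin}). One chooses a test function $\varphi$, or a family of them, estimates the contrast $E\varphi(\psi_1)-E\varphi(\psi_2)$, and rejects if the estimate is far from zero. With a complete sample and bounded $\varphi$, the estimation error is always $O_P(n^{-1/2})$.

Under right censoring the long lifetimes are rarely seen, and this need not be true. Cupari\'c and Milo\v sevi\'c \cite{CM} adapted the Laplace transform tests for the characterizations $X\eqd|X-Y|$ of Puri and Rubin \cite{PR} and $X\eqd2\min(X,Y)$ of Desu \cite{Desu} by means of inverse probability of censoring weights (IPCW). In the Koziol--Green model their assumptions mean, for both characterizations, that the censoring rate $p$ is less than $1/2$. It is natural to ask whether another test function, another weight or another estimator would remove this restriction.

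The general theory gives sufficient conditions for particular estimators. Central limit theorems for Kaplan--Meier integrals were proved in \cite{Stute,Akritas00}, and for statistics of degree two in \cite{BS,DBS}. The effect of heavy censoring on the uniform rate of the Kaplan--Meier estimator was studied in \cite{ChenLo}. The closest work is that of Fern\'andez and Rivera \cite{FR}, who weakened the conditions of \cite{BS,DBS}. The first part of their Condition 2.1 requires $p<1/2$ for the kernels of \cite{CM}. For the single term $e^{-t|x-y|}$ it requires $p<2/3$, while the second part, which controls the diagonal, amounts to $p<3/4$. We know of no earlier result that identifies the largest censoring rate which a characterization can tolerate.

We show that such a rate exists for every characterization by non-negative, continuous, homogeneous, piecewise linear statistics. Under exponential censoring it equals
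\[
p^*=1-\frac1{2r},
\]
where $r\in(1,\infty]$ is computed from the zeros of $\psi_1$ and $\psi_2$. Below $p^*$, two simple changes to the process of \cite{CM} give a Gaussian limit. Above $p^*$, a minimax lower bound excludes the rate $\sqrt n$ for all estimators and all bounded test functions that have a limit at zero and are not a.e.\ constant. In particular, the two characterizations of \cite{CM} behave differently. For Desu's, the bound $1/2$ can be replaced by any number less than $1$. For that of Puri and Rubin, it can be replaced by $3/4$ and by no larger number.

Section \ref{sec:main} defines the critical rate and contains the general bounds and examples. Section \ref{sec:tests} treats testing with the Rossberg characterizations. The proofs are collected in the Appendix.

\section{Test statistics and their critical censoring rates}\label{sec:main}

The lifetimes $X_1',\dots,X_n'$ are i.i.d.\ with continuous distribution function $F=1-S$ on $(0,\infty)$. The censoring times $C_1,\dots,C_n$ are i.i.d., independent of the lifetimes, and have a continuous survival function $K_c>0$ with $K_c(0)=1$. The data are $X_i=\min(X_i',C_i)$ and $\delta_i=I\{X_i'\le C_i\}$. Put $Y(u)=\sum_iI\{X_i\ge u\}$, $y(u)=S(u)K_c(u)$ and $X_{(n)}=\max_iX_i$.

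Let $F_0$ be the standard exponential law, and let $\mathcal F_\varepsilon$ be the set of laws with a density $f$ such that $|e^xf(x)-1|\le\varepsilon$ for all $x>0$. For $\beta>0$ we always write
\[
p=\frac{\beta}{1+\beta},\qquad q=1-p .
\]
The choice $F=F_0$, $K_c(x)=e^{-\beta x}$ is the Koziol--Green model with censoring rate $p$. When $F$ varies, the censoring law is kept fixed.

Let $m\ge2$ and let $\psi_1,\psi_2:[0,\infty)^m\to[0,\infty)$ be continuous functions such that
\begin{equation}\label{char}
\psi_1(X_1',\dots,X_m')\eqd\psi_2(X_1',\dots,X_m')
\end{equation}
for exponential lifetimes. We assume that $[0,\infty)^m$ is a finite union of closed convex polyhedral cones with non-empty interior, called \emph{cells}, on each of which all functions $\psi_j\circ\pi$ are linear. Here $\pi$ runs over the permutations of the coordinates. Non-negative linear combinations of spacings and order statistics are examples.

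A function $\varphi:[0,\infty)\to\mathbb R$ is \emph{admissible} if it is bounded and Borel, has a limit at $0+$, and is not a.e.\ constant. For $t,a>0$, the functions $e^{-tx}$, $\cos tx$, $\sin tx$, $I\{x\le t\}$ and $1/(a+x)$ are all admissible. The kernel and the contrast are
\[
h_\varphi=\frac1{m!}\sum_\pi\big(\varphi\circ\psi_1\circ\pi-\varphi\circ\psi_2\circ\pi\big),\qquad
\theta_\varphi(F)=\int h_\varphi\,dF^{\otimes m}.
\]
For $\varphi(x)=e^{-tx}$ we write $h_t$ and $\theta_t$. Collecting equal terms on a cell $\Gamma$, we get
\begin{equation}\label{cell}
h_\varphi(x)=\text{const}+\sum_\ell a_{\Gamma,\ell}\,\varphi(\ell(x)),\qquad x\in\Gamma .
\end{equation}
The sum is over distinct non-zero linear forms that are non-negative on $\Gamma$, and the coefficients do not depend on $\varphi$. We call a triple $(\Gamma,\ell,i)$ \emph{active} if $a_{\Gamma,\ell}\ne0$ and $\ell$ depends on $x_i$. We assume that an active triple exists, since otherwise every law satisfies \eqref{char}. With $|v|=\sum_j|v_j|$ and $\min\emptyset=\infty$, define
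\begin{align}
\rho(t)&=\min\{|v|+t\ell(v):\ (\Gamma,\ell,i)\text{ active},\ v\in\Gamma,\ v_i=1\},\qquad t>0,\label{rho}\\
r&=\min\{|v|:\ (\Gamma,\ell,i)\text{ active},\ v\in\Gamma,\ v_i=1,\ \ell(v)=0\},\qquad p^*=1-\frac1{2r}.\label{r}
\end{align}
The minima can be taken over the extreme rays of the cells. Hence $\rho$ is continuous and non-decreasing, and $\rho(t)\to r$ as $t\to\infty$. If $v_i=1$ and $|v|=1$, then $v$ is the $i$th unit vector and $\ell(v)\neq0$. So $r>1$ and $p^*>1/2$.

The meaning of $r$ is the following. The data end near $\tau=q\log n$. A vector of lifetimes near $\tau v$ has probability of order $n^{-q|v|}$. If $v_i=1$, its $i$th coordinate is at the edge of what can be observed. If moreover $\ell(v)=0$, then $\ell$ takes moderate values there, so no decay of $\varphi$ can suppress the contribution of such vectors.

\begin{theorem}\label{lower}
Let $K_c(x)=e^{-\beta x}$ and $0<\varepsilon\le1/2$, and let $\varphi$ be admissible. There is $c>0$ such that, for all large $n$ and every estimator $T_n$,
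\[
\sup_{F\in\mathcal F_\varepsilon}P_F\Big(|T_n-\theta_\varphi(F)|\ge c\,n^{-\min\{1/2,\;r(1-p)\}}\Big)\ge\frac14 .
\]
For $\varphi(x)=e^{-tx}$, $t>0$, the same holds with $\rho(t)$ in place of $r$.
\end{theorem}

The estimator here may use the censoring law. To attain the bound without knowing that law, let $\widehat K_c$ be the Kaplan--Meier estimator of $K_c$. The IPCW weights
\[
W_i=\frac{\delta_i}{n\widehat K_c(X_i-)}
\]
are the jumps of the Kaplan--Meier estimator of $F$ (see \cite{SD}). Their sum is less than one when the largest observation is censored. Following Efron \cite{Efron}, we put the remaining mass at $X_{(n)}$. Call the resulting probability law $\widetilde F_n$, and set
\[
V_n(t)=\theta_t(\widetilde F_n).
\]
With the first projection $h_1(x;t)=\int h_t(x,\cdot)\,dF_0^{\otimes(m-1)}$, put
\begin{equation}\label{b}
b(u;t)=m\int_u^\infty\big(h_1(x;t)-h_1(u;t)\big)e^{-x}dx .
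\end{equation}

\begin{theorem}\label{upper}
Suppose that $K_c(x)\ge c_0e^{-\beta x}$ for all $x$ and some $c_0>0$.
\begin{enumerate}
\item[a)] For each $t>0$, uniformly over $F\in\mathcal F_{1/2}$,
\[
V_n(t)-\theta_t(F)=
\begin{cases}
O_P(n^{-1/2}),&\rho(t)q>1/2,\\
O_P(n^{-1/2}(\log n)^{\kappa+1/2}),&\rho(t)q=1/2,\\
O_P(n^{-\rho(t)q}(\log n)^{\kappa}),&\rho(t)q<1/2,
\end{cases}
\]
where $\kappa=m-1$. One can take $\kappa=0$ if, for each active triple, at most one $v$ attains the value $\rho(t)$ in \eqref{rho}.
\item[b)] Let $F=F_0$, $0<t_0<t_1<\infty$ and $\rho(t_0)q>1/2$. Then $\sqrt n\,V_n$ converges weakly in $C[t_0,t_1]$ to the centered Gaussian process
\[
\eta(t)=\int_0^\infty b(u;t)\,y(u)^{-1/2}dB(u),
\]
where $B$ is a standard Brownian motion.
\end{enumerate}
\end{theorem}

Thus under exponential censoring the minimax exponent for the Laplace contrast is $\min\{1/2,\rho(t)(1-p)\}$, for every $t$ and $p$. If $p<p^*$, part b) applies for all large $t_0$. If $p>p^*$, no admissible contrast can be estimated at the rate $\sqrt n$ on any $\mathcal F_\varepsilon$.

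We now compute the critical rate. Below, $X'_{j:m}$ is the $j$th smallest of $X_1',\dots,X_m'$.

\begin{theorem}\label{examples}
\begin{enumerate}
\item[a)] If $\psi_1$ and $\psi_2$ are non-decreasing in each argument, then $p^*=1$. For the Desu characterization, $\rho(t)=1+t$.
\item[b)] Let $k,d\ge1$ and $m=k+d$. For the Rossberg characterization \cite{Rossberg}
\begin{equation}\label{ross}
\min(X_1',\dots,X_d')\eqd X'_{k+1:m}-X'_{k:m}
\end{equation}
we have $\rho(t)=d+\min\{t,1\}$ and $p^*=1-\frac1{2(d+1)}$, and one can take $\kappa=0$ for $t\ne1$.
\item[c)] Let $U$ and $U'$ be the minima of two disjoint groups of $d$ lifetimes, and let $0<\gamma\le1$. The identity
\begin{equation}\label{tilt}
U\eqd\max\{U-\gamma U',\ U'-U/\gamma\}
\end{equation}
characterizes the exponential laws among continuous laws and has $r=d(1+\gamma)$. Hence every number in $(1/2,1)$ is the critical rate of a characterization.
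\end{enumerate}
\end{theorem}

The Puri--Rubin characterization is \eqref{ross} with $k=d=1$, so its critical rate is $3/4$. For $t>1$ and $p\ne3/4$, the minimax rate for its Laplace contrast is exactly $n^{-\min\{1/2,\,2(1-p)\}}$. Part c) shows that, although each characterization allows some censoring rate above $1/2$, no such rate serves all of them.

\begin{remark}\label{rem}
Theorem \ref{upper} b) differs from the limit theorem for the process $\widehat U_c(t)=\frac n{n-1}\sum_{i\ne j}h_t(X_i,X_j)W_iW_j$ of \cite{CM} in two essential ways: $t$ is kept away from zero, and the weights are completed. In the Koziol--Green model with $p>1/2$, both matter. For the Puri--Rubin and Desu characterizations $\rho(0+)=1$, so Theorem \ref{lower} excludes the uniform rate $\sqrt n$ for small $t$. Without completion, $\sqrt n\,\widehat U_c(t)$ is not tight under $F_0$ for any $t>0$. This is proved in the Appendix.
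\end{remark}

\section{Testing exponentiality under heavy censoring}\label{sec:tests}

In this section \eqref{char} is a Rossberg characterization \eqref{ross}, so $r=d+1$.

\subsection{The simple hypothesis}

Theorem \ref{lower} concerns the worst law in a neighbourhood of $F_0$. It leaves open the possibility that a well chosen $\varphi$ behaves well at $F_0$ itself. The next theorem excludes this.

By an \emph{IPCW statistic for $\varphi$} we mean any statistic that, whenever the largest observation is uncensored, equals
\[
c_n\sum h_\varphi(X_{i_1},\dots,X_{i_m})W_{i_1}\cdots W_{i_m}.
\]
Here $c_n\to1$ are constants, and the sum runs either over all $m$-tuples or over those with distinct entries. Nothing is assumed when the largest observation is censored, so every way of completing the weights is covered.

\begin{theorem}\label{null}
Consider \eqref{ross}, let $K_c(x)=e^{-\beta x}$, and let $\varphi$ be admissible. There are $c>0$ and $n_0$ with the following properties.
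\begin{enumerate}
\item[a)] For $n\ge n_0$ and $0<\gamma<1$ there is $F_n\in\mathcal F_{1/2}$ with
\[
|\theta_\varphi(F_n)|\ge c\,(\gamma/n)^{(d+1)(1-p)},
\]
such that the power of every test against $F_n$ exceeds its size under $F_0$ by at most $\gamma$.
\item[b)] For every IPCW statistic $T_n$ for $\varphi$ and all constants $A_n$,
\[
\liminf_{n\to\infty}P_{F_0}\big(|T_n-A_n|>c\,n^{-(d+1)(1-p)}\big)>0 .
\]
\end{enumerate}
\end{theorem}

Suppose that $p>p^*$. Letting $\gamma\to0$ slowly in a), we obtain alternatives with $\sqrt n|\theta_\varphi(F_n)|\to\infty$ which no test detects. By b), $\sqrt n\,T_n$ has no limiting null distribution under any centering. This applies to $T_n=\int V_n(t)\,d\nu(t)$ for every finite positive measure $\nu\neq0$ on $(0,\infty)$. By the Cauchy--Schwarz inequality, $n\int V_n^2(t)\,d\nu(t)$ is not tight either. So for $p>3/4$ no such weight repairs the integral-type or the $L^2$-type Puri--Rubin statistic.

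\subsection{The composite hypothesis}

We now test whether $F$ is exponential with some unknown mean $\mu$. Fix $1\le t_0<t_1<\infty$, $a\ge0$ and a level $\alpha\in(0,1)$. With $\widehat\mu=\sum_iX_i/\sum_i\delta_i$, define
\[
\widetilde M_{n}=\int_{t_0}^{t_1}V_n^2(t/\widehat\mu)\,e^{-at}dt,\qquad
\widehat\eta(t)=\int_0^{X_{(n)}/\widehat\mu}b(u;t)\Big(\frac n{Y(\widehat\mu u)}\Big)^{1/2}dB(u),
\]
where $B$ is independent of the data. Let $\widehat c_{n}$ be the conditional $(1-\alpha)$-quantile of $\int_{t_0}^{t_1}\widehat\eta^2(t)e^{-at}dt$ given the data. It can be found by simulating $B$. In the Puri--Rubin case, for $t>1$,
\[
b(u;t)=\frac t{t-1}\Big(\frac{2e^{-2u}}{t+1}-e^{-(t+1)u}\Big).
\]

\begin{theorem}\label{test}
Consider \eqref{ross} and the test that rejects when $n\widetilde M_n>\widehat c_n$.
\begin{enumerate}
\item[a)] If $F$ is exponential with mean $\mu$, and $K_c(x)\ge c_0e^{-\beta x/\mu}$ with $c_0>0$ and $\beta<2d+1$ (that is, $p<p^*$), then the rejection probability tends to $\alpha$.
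\item[b)] If $F$ is continuous and not exponential, $K_c>0$ everywhere, and $EX_1<\infty$, then the rejection probability tends to $1$.
\end{enumerate}
\end{theorem}

\begin{remark}
The critical rate belongs to the characterization. It does not say that exponentiality cannot be tested under heavier censoring, since Theorem \ref{test} covers any $p<1$ when $d$ is large. At $p=p^*$ our upper and lower bounds differ by a power of $\log n$. All results are asymptotic, and we make no claim about power in small samples.
\end{remark}

\section*{Appendix -- Proofs}

For finite signed measures we write
\[
\langle\mu_1,\dots,\mu_m\rangle=\int h_\varphi\,d\mu_1\cdots d\mu_m ,
\]
which is a symmetric multilinear form. The symbols $\lesssim$ and $\gtrsim$ hide positive constants.

Given a cell $\Gamma$ and an index $i$, a \emph{probe} is a smooth function $f(x)=\prod_jf_j(x_j)$ that has compact support in the interior of $\Gamma$ and satisfies $\int f_i=0$. The first lemma shows that the terms of \eqref{cell} cannot cancel. Its differentiation step is borrowed from the classical proof of the Darmois--Skitovich theorem (see \cite{KLR}).

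\begin{lemma}\label{probe}
Let $\varphi$ be admissible, let $(\Gamma,\ell_0,i)$ be active, and let $v\in\Gamma$ satisfy $\ell_0(v)=0$. For every sequence $\tau_n\to\infty$ there are a probe $f$ and a subsequence along which $\int h_\varphi(\tau_nv+x)f(x)dx$ has a non-zero limit.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $\varphi(\tau_n\ell(v)+\cdot)$ has a weak-$*$ limit $\varphi_\ell$ in $L^\infty(0,\infty)$, for each $\ell$ in \eqref{cell}. If $\ell(v)=0$, then $\varphi_\ell=\varphi$. We have $\tau_nv+\Gamma\subset\Gamma$, and the image of $f(x)dx$ under $\ell$ has an integrable density on $(0,\infty)$. So for every probe the integrals converge to $\int h_\infty f$, where $h_\infty=\sum_\ell a_{\Gamma,\ell}\,\varphi_\ell\circ\ell$.

Suppose that all these limits vanish. Then $\partial_ih_\infty=0$ in the interior of $\Gamma$, in the sense of distributions. Group proportional forms to write $h_\infty=\sum_{j=0}^Ng_j\circ\ell_j$, with $\ell_0,\dots,\ell_N$ pairwise non-proportional. All multiples of $\ell_0$ vanish at $v$, so
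\[
g_0(z)=\sum_{l}a_l\,\varphi(c_lz),
\]
a non-empty finite sum with $a_l\ne0$ and distinct $c_l>0$. For $j\ge1$ choose a direction on which $\ell_j=0$ and $\ell_0=1$. Differentiating $\partial_ih_\infty=0$ in these $N$ directions gives $g_0^{(N+1)}\circ\ell_0=0$. Since $\ell_0$ maps the interior of $\Gamma$ onto $(0,\infty)$, the function $g_0$ is a.e.\ a polynomial there. Being bounded, it is a.e.\ constant.

Put $u(s)=\varphi(e^s)-\varphi(0+)$. This function is bounded and tends to $0$ as $s\to-\infty$. Hence the a.e.\ constant function $\sum_la_lu(s+\log c_l)$ is zero a.e. The Fourier transform of $u$ is therefore supported by the real zeros of the non-zero entire function $\xi\mapsto\sum_la_lc_l^{\,\mathrm i\xi}$, which form a discrete set. Convolve $u$ with any function whose Fourier transform is smooth and compactly supported. The result is bounded and has finite spectrum, so it is a trigonometric polynomial. It tends to $0$ at $-\infty$, so it vanishes. Thus $u=0$ a.e., which contradicts admissibility.
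\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We use Le Cam's two-point method (see \cite[Ch.~2]{Tsy}). If the laws of the data under $F$ and $F'$ are at total variation distance at most $1/2$, then under one of them every estimator has error at least $|\theta_\varphi(F)-\theta_\varphi(F')|/2$ with probability at least $1/4$. Let
\[
\Delta(\tau)=\sup\{|\theta_\varphi(F)-\theta_\varphi(F')|:\ F,F'\in\mathcal F_\varepsilon,\ F=F'\text{ on }[0,\tau]\}.
\]

\underline{Step 1.} We show that for a probe $f$ for $(\Gamma,i)$, a vector $v\in\Gamma$ and $\tau\ge0$,
\begin{equation}\label{mod}
\Delta(\tau v_i)\gtrsim e^{-\tau|v|}\Big|\int h_\varphi(\tau v+x)f(x)dx\Big|,
\end{equation}
with a constant depending only on $f$, $m$ and $\varepsilon$. Rescale $f$ so that $|f_j(x)|\le e^{-x}$, and let $\mu_j$ have the density $e^{-\tau v_j}f_j(x-\tau v_j)$. Then $|\mu_j|\le F_0$, and $|\langle\mu_1,\dots,\mu_m\rangle|$ is the right-hand side of \eqref{mod}. For $s\in\{0,1\}^m$ put $\nu_s=F_0+\sigma\sum_js_j\mu_j$, where $\sigma=\varepsilon/(3m)$. By polarization,
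\[
\sum_s(-1)^{m-|s|}\langle\nu_s,\dots,\nu_s\rangle=m!\,\sigma^m\langle\mu_1,\dots,\mu_m\rangle .
\]
Since $m!\ge2^{m-1}$, there are $s,s'$ differing only in the $i$th coordinate whose brackets differ by at least $\sigma^m|\langle\mu_1,\dots,\mu_m\rangle|$. The measure $\mu_i$ has mass zero and is carried by $(\tau v_i,\infty)$. So $\nu_s$ and $\nu_{s'}$ agree on $[0,\tau v_i]$ and have the same mass, which lies in $[1-\varepsilon/3,1+\varepsilon/3]$. Dividing by this mass gives two laws in $\mathcal F_\varepsilon$, and \eqref{mod} follows.

\underline{Step 2.} Let $r<\infty$, and take a triple and a vector $v$ attaining \eqref{r}. By Lemma \ref{probe} and \eqref{mod}, $e^{r\tau_n}\Delta(\tau_n)$ cannot tend to zero along any sequence $\tau_n\to\infty$. Thus $\Delta(\tau)\gtrsim e^{-r\tau}$ for large $\tau$.

For $\varphi(x)=e^{-tx}$, take $(\Gamma,\ell_0,i)$ and $v$ attaining \eqref{rho}. The terms of \eqref{cell} that do not depend on $x_i$ integrate to zero against a probe. All other terms have $\ell(v)\ge\ell_0(v)$, by minimality. Therefore
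\[
e^{t\tau\ell_0(v)}\int h_t(\tau v+x)f(x)dx\longrightarrow
\int\sum_{\ell:\ \partial_i\ell\ne0,\ \ell(v)=\ell_0(v)}a_{\Gamma,\ell}\,e^{-t\ell(x)}f(x)dx .
\]
Distinct exponentials are linearly independent on open sets, so the $x_i$-derivative of the last sum is not identically zero. Hence the limit is non-zero for some probe, and $\Delta(\tau)\gtrsim e^{-\rho(t)\tau}$ for large $\tau$.

\underline{Step 3.} If $F,F'\in\mathcal F_\varepsilon$ agree on $[0,\tau]$, the two laws of $(X_1,\delta_1)$ agree on $\{X_1\le\tau\}$. The total variation distance between the laws of the data is then at most
\begin{equation}\label{tv}
nS(\tau)K_c(\tau),
\end{equation}
which does not exceed $2ne^{-\tau/q}$. The choice $\tau=q\log(4n)$ gives the lower bounds $n^{-rq}$ and $n^{-\rho(t)q}$.

It remains to obtain $n^{-1/2}$. Lemma \ref{probe} and \eqref{mod} with $v=0$ give $F,F'\in\mathcal F_\varepsilon$ with different contrasts. Along $F^s=(1-s)F+sF'$ the contrast is a non-constant polynomial, so its derivative is non-zero at some $s\in(0,1)$. The $\chi^2$-divergence of $F^{s+u}$ from $F^s$ is at most $2u^2$. For $u=1/(2\sqrt n)$, Pinsker's inequality bounds the total variation distance between the complete samples by $1/2$, and censoring cannot increase it.
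\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Fix $t'>0$ and let $t$ range over a bounded subset of $[t',\infty)$. Write $\rho=\rho(t')$, let $\kappa$ correspond to $t'$, and put
\[
w(u)=(1+u)^\kappa e^{-\rho u},\qquad\zeta_n(u)=\min\{1,e^{u/q}/n\}.
\]
The constants below do not depend on $n$, $t$ or $F\in\mathcal F_{1/2}$.

\underline{Step 1: a lattice sum.} For $j\in\{0,1,2,\dots\}^m$ let $Q_j=\{x:\max_k|x_k-j_k|\le2\}$ and
\[
E_i(j)=\sup\{e^{-t'\ell(x)}:\ (\Gamma,\ell,i)\text{ active},\ x\in\Gamma\cap Q_j\},\qquad\sup\emptyset=0 .
\]
We claim that
\begin{equation}\label{lattice}
\sum_{j:\ j_i=l}E_i(j)e^{-|j|}\lesssim w(l).
\end{equation}
For an active triple and $x\in\Gamma$ we have $|x|+t'\ell(x)\ge\max\{\rho x_i,|x|\}$. Each summand is thus $\lesssim e^{-\max\{\rho l,|j|\}}$, which gives \eqref{lattice} with $\kappa=m-1$.

Under the uniqueness assumption, the linear function $|x|+t'\ell(x)-\rho x_i$ is positive on all extreme rays of $\Gamma$, with at most one exception. Let $v$, with $v_i=1$, span the exceptional ray, and put $v=0$ if there is none. Expanding $x\in\Gamma$ in extreme rays gives $|x|+t'\ell(x)-\rho x_i\gtrsim|x-x_iv|$. The contribution of the triple to \eqref{lattice} is then $\lesssim e^{-\rho l}\sum_je^{-c|j-lv|}\lesssim e^{-\rho l}$, for some $c>0$. So $\kappa=0$ is allowed.

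\underline{Step 2: expansion of the contrast.} Let $F'=1-S'$ be any law on $(0,\infty)$ with $S'(x)\lesssim e^{-x}$. Put $D=S'-S$ and $D_l=\sup_{x\le l+1}e^x|D(x)|$, and let
\[
g(x;t)=m\int\partial_1h_t(x,\cdot)\,dF^{\otimes(m-1)} .
\]
The kernel $h_t$ is Lipschitz, and $|\partial_1h_t|\lesssim E_1(j)$ a.e.\ on $Q_j$. By \eqref{lattice}, $|g(x;t)|\lesssim e^xw(x)$. We claim that
\begin{equation}\label{taylor}
\Big|\theta_t(F')-\theta_t(F)-\int_0^\infty g(x;t)D(x)dx\Big|\lesssim\sum_{l\ge0}w(l)D_l^2 .
\end{equation}
With $H=F'-F$ and $F^s=F+sH$, the integral in \eqref{taylor} is $m\langle H,F,\dots,F\rangle$. The Taylor remainder is
\[
m(m-1)\int_0^1(1-s)\langle H,H,F^s,\dots,F^s\rangle\,ds .
\]

Fix $z=(x_3,\dots,x_m)$, with integer parts $j_3,\dots,j_m$. The sections of the cells cover the $(x_1,x_2)$-quadrant by a bounded number of convex polygons, on each of which \eqref{cell} holds. So for a.e.\ $x_1$, the function $x_2\mapsto\partial_1h_t(x_1,x_2,z)$ is smooth apart from a bounded number of jumps. On $Q_j$, both this function and its derivative are $\lesssim E_1(j)$ in absolute value. Consequently $\nu_z=\partial_1\partial_2h_t(\cdot,\cdot,z)$ is a measure, and its total variation on $(j_1,j_1+1]\times(j_2,j_2+1]$ is $\lesssim E_1(j)$. Interchanging the two variables gives the same bound with $E_2(j)$, and hence with $\sqrt{E_1(j)E_2(j)}$.

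Up to functions of $x_1$ alone and of $x_2$ alone, $h_t(x_1,x_2,z)$ equals $\nu_z((0,x_1]\times(0,x_2])$. Since $H$ has mass zero and exponential tails, Fubini's theorem gives
\[
\iint h_t(x_1,x_2,z)\,dH(x_1)dH(x_2)=\iint D(x_1-)D(x_2-)\,d\nu_z .
\]
As $F^s([l,l+1))\lesssim e^{-l}$, we obtain
\[
|\langle H,H,F^s,\dots,F^s\rangle|\lesssim\sum_j\sqrt{E_1(j)E_2(j)}\,e^{-|j|}D_{j_1}D_{j_2}
\le\sum_j\big(E_1(j)D_{j_1}^2+E_2(j)D_{j_2}^2\big)e^{-|j|}.
\]
Now \eqref{taylor} follows from \eqref{lattice}.

\underline{Step 3: the Kaplan--Meier estimator.} We use the martingale method of Gill \cite{Gill}. Let $\widehat S_n$ be the Kaplan--Meier estimator of $S$, and put
\[
R(u)=\widehat S_n(u\wedge X_{(n)})/S(u\wedge X_{(n)}).
\]
This is a non-negative martingale with $R(0)=1$. Its predictable variation has the density $R(u-)^2I\{Y(u)>0\}/Y(u)$ with respect to the cumulative hazard of $F$. On $\mathcal F_{1/2}$ the hazard rate is at most $3$, and $y(u)\gtrsim e^{-u/q}$.

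For $\lambda>1$ let $\Omega_\lambda$ be the event that $\sup R\le\lambda$ and $Y(u)\ge ny(u)/\lambda$ for all $u\le X_{(n)}$. By the maximal inequality and the linear lower bound for the empirical distribution function \cite{Wellner},
\[
P(\Omega_\lambda^c)\le\lambda^{-1}+e\lambda e^{-\lambda}.
\]
So it is enough to work on $\Omega_\lambda$, with constants depending on $\lambda$. On this event $y(X_{(n)})\le\lambda/n$, whence
\begin{equation}\label{last}
e^{X_{(n)}/q}\gtrsim n .
\end{equation}
Also, $R$ coincides on $\Omega_\lambda$ with the martingale
\[
R^\circ(u)=1+\int_0^uI\{R(s-)\le\lambda,\ Y(s)\ge ny(s)/\lambda\}\,dR(s),
\]
whose predictable variation has a Lebesgue density $\lesssim\zeta_n(u)$.

Apply Step 2 to $F'=\widetilde F_n$. On $\Omega_\lambda$ we have $S'\le\lambda S$, so that $D_l\lesssim1$. Moreover,
\[
D(x)=(R(x)-1)S(x)-R(X_{(n)})S(x)I\{x\ge X_{(n)}\}.
\]
Doob's $L^2$-inequality for $R^\circ$ and \eqref{last} therefore give $E(D_l^2;\Omega_\lambda)\lesssim\zeta_n(l)$.

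Put $b_F(u;t)=\int_u^\infty g(x;t)S(x)dx$. Then $|b_F(u;t)|\lesssim w(u)$, and $b_{F_0}$ is the function \eqref{b}. By Fubini's theorem,
\[
\int_0^\infty gD\,dx=\int_0^\infty b_F(u;t)\,dR(u)-R(X_{(n)})\,b_F(X_{(n)};t).
\]
By \eqref{last}, the last term is $\lesssim w(q\log n)\lesssim\int w\zeta_n$ in absolute value. Hence, uniformly in $t$ and $F$,
\begin{equation}\label{rep}
V_n(t)-\theta_t(F)=\int_0^\infty b_F(u;t)\,dR(u)+O_P\Big(\int_0^\infty w\zeta_n\Big),
\qquad E\Big(\int_0^\infty b_F\,dR^\circ\Big)^2\lesssim\int_0^\infty w^2\zeta_n .
\end{equation}

\underline{Step 4: conclusion.} For a), take $t'=t$. If $\rho q>1/2$, then $\int w^2\zeta_n\lesssim1/n$. The inequality $\zeta_n(u)\le(e^{u/q}/n)^s$, with $1/2<s<\min\{1,\rho q\}$, gives $\int w\zeta_n=o(n^{-1/2})$. If $\rho q\le1/2$, splitting the integrals at $q\log n$ gives
\[
\int w\zeta_n\lesssim n^{-\rho q}(\log n)^\kappa,\qquad
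\int w^2\zeta_n\lesssim n^{-2\rho q}(\log n)^{2\kappa+I\{\rho q=1/2\}} .
\]
This proves a).

For b), take $\kappa=m-1$ and $t'<t_0$ with $\rho(t')q>1/2$. The remainder in \eqref{rep} is $o_P(n^{-1/2})$ in the supremum norm on $[t_0,t_1]$. By \cite{BC}, on each interval $[0,A]$ the process $\sqrt n(R-1)$ converges weakly to $\int_0^{\cdot}y^{-1/2}dB$. Integration by parts and the continuous mapping theorem show that $\sqrt n\int_0^Ab\,dR$ converges in $C[t_0,t_1]$ to $\int_0^Ab\,y^{-1/2}dB$.

Since $ze^{-tz}\lesssim e^{-t'z}$ for $t\ge t_0$, the argument that bounds $b$ also gives $|\partial_tb(u;t)|\lesssim w(u)$. The Sobolev norm $H^1[t_0,t_1]$ dominates the supremum norm, so
\[
nE\sup_{t_0\le t\le t_1}\Big(\int_A^\infty b(u;t)\,dR^\circ(u)\Big)^2\lesssim\int_A^\infty w^2(u)e^{u/q}du .
\]
The right-hand side tends to zero as $A\to\infty$, and the same bound holds for the tail of the integral defining $\eta$. Letting $n$, then $A$, and then $\lambda$ tend to infinity proves b).
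\end{proof}

We shall use the following case of the Lau--Rao theorem \cite{LR}. Suppose that a continuous survival function $\Sigma$, with $\Sigma(0)=1$, satisfies $\Sigma(z)=\int\Sigma(z+x)d\nu(x)$ for all $z\ge0$, where $\nu$ is a finite atomless measure on $[0,\infty)$. Then $\Sigma$ is exponential.

\begin{proof}[Proof of Theorem \ref{examples}]
a) All forms in \eqref{cell} have non-negative coefficients. So $\ell(v)>0$ whenever $\ell$ depends on $x_i$ and $v_i=1$, and $r=\infty$. For the Desu characterization, the forms on $\{x_1\le x_2\}$ are $x_1$, $x_2$ and $2x_1$, and the extreme rays are spanned by $(0,1)$ and $(1,1)$. This gives $\rho(t)=1+t$.

b) By symmetry it suffices to consider the cell $\{x_1\le\dots\le x_m\}$. Its extreme rays are spanned by the vectors consisting of $m-s$ zeros followed by $s$ ones, $1\le s\le m$. The forms are $x_1,\dots,x_{k+1}$ and $x_{k+1}-x_k$, and all have non-zero coefficients. They depend only on coordinates $i\le k+1$, so $v_i=1$ forces $s\ge d$. For a coordinate form, the quantity in \eqref{rho} is $s+t$. For $x_{k+1}-x_k$ it is $d+t$ if $s=d$, and $s$ if $s>d$. Hence $\rho(t)=\min\{d+t,d+1\}$ and $r=d+1$. For $t\ne1$ each triple has at most one optimal ray.

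c) Let $\Sigma=S^d$. The two entries of the maximum in \eqref{tilt} have opposite signs, so the identity says that
\[
\Sigma(z)=E\Sigma(z+\gamma U')+E\Sigma(z+U/\gamma),\qquad z\ge0 .
\]
This holds at $z=0$ for every continuous law, and hence for all $z$ if the law is exponential. The converse follows from the Lau--Rao theorem.

Choose cells on which the order of the coordinates is fixed. The left-hand side of \eqref{tilt} contributes coordinate forms, which play no role in \eqref{r}. The right-hand side contributes forms with two non-zero coefficients, so no cancellation occurs. Suppose that such a form depends on $x_i$ and vanishes at a vector $v$ with $v_i=1$. At $v$, the corresponding group minima satisfy $U=\gamma U'$, and one of them equals $1$. Thus $U'\ge1$ and $|v|\ge d(U+U')\ge d(1+\gamma)$. Equality holds at $v=(\gamma,\dots,\gamma,1,\dots,1)$. Finally, the intervals $(d,2d]$, $d\ge1$, cover $(1,\infty)$.
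\end{proof}

For Theorem \ref{null} we need perturbations that lie entirely in the tail. For $z\in(0,\infty)^r$, $r\ge2$, let $\chi(z)=\varphi(z_{(2)}-z_{(1)})$, where $z_{(1)}\le z_{(2)}$ are the two smallest coordinates.

\begin{lemma}\label{gap}
If $\varphi$ is admissible, there are bounded functions $f_1,\dots,f_r$ on $(0,\infty)$, with bounded supports and $\int f_j=0$ for all $j$, such that $\int\chi(z)\prod_jf_j(z_j)\,dz\ne0$.
\end{lemma}

\begin{proof}
The function $\varphi$ is bounded and not a.e.\ constant, so $\varphi''\ne0$ as a distribution on $(0,\infty)$. Hence there are $L>1$ and smooth functions $u_1,u_2$ supported in $(1,L)$, with the support of $u_1$ to the left of that of $u_2$, such that
\[
J=\iint\varphi(z_2-z_1)u_1'(z_1)u_2'(z_2)\,dz_1dz_2\ne0 .
\]
Take $f_1=u_1'$, $f_2=u_2'$, and $f_j=I_{(L,L+1)}-I_{(0,1)}$ for $j\ge3$. If $z_j<1$ for some $j\ge3$, then $z_j<z_1<z_2$ on the support of the product. So $\chi$ does not depend on $z_2$ there, and this region contributes zero. The remaining region contributes $J$.
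\end{proof}

\begin{proof}[Proof of Theorem \ref{null}]
Here $r=d+1$ and $m-r=k-1$. Both parts use the following observation. Suppose that $r$ arguments of $h_\varphi$ are $\tau+z_1,\dots,\tau+z_r$, with $z_j>0$, and that the other $k-1$ are at most $\tau$. A minimum of $d$ arguments omits at least one of the first $r$. Therefore
\begin{equation}\label{obs}
h_\varphi=-\chi(z)+\text{terms each of which is free of some }z_j .
\end{equation}

a) Let $H_j$ have the density $\sigma e^{-\tau}f_j(x-\tau)$, with $f_j$ from Lemma \ref{gap}. For a small fixed $\sigma>0$, all measures $F^s=F_0+\sum_js_jH_j$, $s\in\{0,1\}^r$, belong to $\mathcal F_{1/2}$. They agree with $F_0$ on $[0,\tau]$. In the alternating sum below, only the terms containing every $H_j$ survive. Each $H_j$ has total variation $O(e^{-\tau})$, so
\[
\sum_s(-1)^{r-|s|}\theta_\varphi(F^s)=\frac{m!}{(k-1)!}\langle H_1,\dots,H_r,F_0,\dots,F_0\rangle+O(e^{-(r+1)\tau}).
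\]
Restricting the copies of $F_0$ to $[0,\tau]$ causes an error of the same order. By \eqref{obs}, the bracket is then
\[
-\sigma^re^{-r\tau}\Big(\int\chi\prod_jf_j+O(e^{-\tau})\Big).
\]
So for large $\tau$, some $s$ satisfies $|\theta_\varphi(F^s)|\gtrsim e^{-r\tau}$. Take $\tau=q\log(n/\gamma)$. By \eqref{tv}, the laws of the data under $F^s$ and $F_0$ are at total variation distance at most $\gamma$.

b) Let $\tau=q\log n$, so that $P(X_1>\tau)=1/n$. Under $F_0$ the variables $X_i$ and $\delta_i$ are independent, and $P(\delta_i=1)=q$. Let $\mathcal G$ be the $\sigma$-field generated by all pairs $(X_i\wedge\tau,\delta_i)$. Let $G_n\in\mathcal G$ be the event that exactly $r$ observations exceed $\tau$ and that all of them are uncensored. Then $P(G_n)\to e^{-1}q^r/r!$.

Given $\mathcal G$, on $G_n$, the $r$ excesses $Z=(Z_1,\dots,Z_r)$ over $\tau$, listed by index, are independent exponential variables with mean $q$. The weights $W_i$ do not depend on $Z$ and sum to one. Each of the $r$ largest observations has the weight $\omega=1/(n\widehat K_c(\tau))$.

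Apply Markov's inequality to the martingale $R$ with lifetimes and censoring times interchanged. This gives
\[
P\big(X_{(n)}>\tau,\ \widehat K_c(\tau)>\lambda n^{-p}\big)\le1/\lambda .
\]
Also, $\max_iW_i\to0$ in probability, because the Kaplan--Meier estimator is consistent and $F_0$ is continuous. Hence there are events $G_n'\subset G_n$ in $\mathcal G$, with $\liminf P(G_n')>0$, on which $\omega\gtrsim n^{-q}$ and $\max_iW_i=o(1)$ uniformly.

Let $Z'$ be an independent copy of $Z$. For $s\in\{0,1\}^r$, let $Z^s$ have the coordinates $Z_j$ where $s_j=0$ and $Z_j'$ where $s_j=1$. Write $\nabla f=\sum_s(-1)^{|s|}f(Z^s)$, and regard $T_n$ on $G_n'$ as a function of $Z$. The operator $\nabla$ removes every term that is free of some $Z_j$. The tuples that contain all $r$ top indices, with one of them repeated, have total weight $O(\omega^{r+1})$. Those that contain each top index exactly once have total weight $\frac{m!}{(k-1)!}\omega^r(1+o(1))$. By \eqref{obs},
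\[
\nabla T_n=-\frac{m!}{(k-1)!}\,\omega^r\big(\nabla\chi+o(1)\big)\quad\text{uniformly on }G_n' .
\]

The law of $\nabla\chi$ does not depend on $n$, and $P(\nabla\chi\ne0)>0$. Indeed, otherwise we could fix $Z'$ and write $\chi$ a.e.\ as a sum of bounded functions, each free of some coordinate, contrary to Lemma \ref{gap}. So there are $c,c'>0$ such that
\[
P\big(|\nabla T_n|>2^rc\,n^{-rq}\mid\mathcal G\big)\ge c'\quad\text{on }G_n'
\]
for large $n$. All $2^r$ variables $T_n(Z^s)$ have the same conditional law, and $\nabla$ removes constants. The union bound gives $P(|T_n-A_n|>c\,n^{-rq})\ge2^{-r}c'P(G_n')$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem}]
Let $\tau$ and $\omega$ be as in the preceding proof. With probability bounded away from zero, exactly one observation exceeds $\tau$ and $\omega\gtrsim n^{-q}$. Given all other data, the indicator of this observation equals one with probability $q$. Changing it from zero to one leaves the other weights unchanged and adds
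\[
\frac{2n}{n-1}\,\omega\sum_{i:\,X_i\le\tau}W_i\,h_t(X_i,X_{(n)})
\]
to $\widehat U_c(t)$. The sum converges in probability to $h_1(\infty;t)$. This limit is $1/(2(1+t))$ for the Puri--Rubin kernel and $-1/(2(1+t)(1+2t))$ for the Desu kernel. So $|\widehat U_c(t)|\gtrsim n^{-q}$ with probability bounded away from zero, and $q<1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{test}]
Write $\|f\|^2=\int_{t_0}^{t_1}f^2(t)e^{-at}dt$.

a) The test is scale invariant, so let $\mu=1$. Then $P(\delta_1=1)=\int y=EX_1$, and $\widehat\mu\to1$ a.s. We have $\rho(t_0)q=(d+1)q>1/2$, and $\rho$ is continuous. So Theorem \ref{upper} b) applies on an interval that contains $[t_0,t_1]$ in its interior. A random change of time gives $n\widetilde M_n\stackrel{D}{\to}\|\eta\|^2$.

Sending one lifetime to infinity in \eqref{ross}, we find
\[
h_1(\infty;t)=\frac km\Big(\frac d{d+t}-\frac{d-1}{d-1+t}\Big)>0 ,
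\]
whereas $\int h_1\,dF_0=0$. Thus $h_1$ is not constant and $b\not\equiv0$. It follows that $\|\eta\|^2$ is a non-trivial weighted sum of independent $\chi^2_1$ variables. Its distribution function is continuous and strictly increasing on $(0,\infty)$.

Let $\sigma_n(u)=(n/Y(\widehat\mu u))^{1/2}$ for $\widehat\mu u\le X_{(n)}$, and $\sigma_n(u)=0$ otherwise. Using the same Brownian motion for $\eta$ and $\widehat\eta$, we get
\[
E\big(\|\widehat\eta-\eta\|^2\mid\text{data}\big)=\int_0^\infty\|b(u;\cdot)\|^2\big(\sigma_n(u)-y(u)^{-1/2}\big)^2du .
\]
The integrand tends to zero a.s., uniformly on bounded intervals. On $\Omega_\lambda\cap\{\widehat\mu\le1+\varepsilon\}$ it is $\lesssim w^2(u)e^{(1+\varepsilon)u/q}$, with $w$ as in the proof of Theorem \ref{upper} b). This bound is integrable for small $\varepsilon$. So the integral tends to zero in probability, and $\widehat c_n$ converges in probability to the $(1-\alpha)$-quantile of $\|\eta\|^2$.

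b) Now $\widehat\mu\to\mu_*=EX_1/P(\delta_1=1)\in(0,\infty)$ a.s. Since $K_c>0$, the law $\widetilde F_n$ converges weakly to $F$ in probability. Hence $V_n(t)\to\theta_t(F)$ in probability, uniformly on compact sets, and
\[
\widetilde M_n\stackrel P\to\int_{t_0}^{t_1}\theta^2_{t/\mu_*}(F)\,e^{-at}dt .
\]
Suppose that this limit is zero. Laplace transforms are analytic, so \eqref{ross} holds. That is,
\[
S^d(z)=\binom mk\int_0^\infty S^d(z+x)\,d\big(F^k(x)\big),\qquad z\ge0 .
\]
By the Lau--Rao theorem $F$ is exponential, a contradiction. So the limit is positive.

On the other hand, Markov's inequality gives
\[
\frac{\widehat c_n}n\le\frac1\alpha\int_0^\infty\|b(u;\cdot)\|^2\,\frac{\sigma_n^2(u)}n\,du .
\]
Almost surely, for all $u$ with at most one exception, $Y(\widehat\mu u)$ either tends to infinity or is eventually zero. Since $\sigma_n^2/n\le1$, dominated convergence gives $\widehat c_n/n\to0$. The test therefore rejects with probability tending to one.
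\end{proof}

\end{document}
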